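# Optimal Delay under Imperfect Forecasts in Wireless Caching Networks, up to Polylogarithmic Factors in Backlog and Lead Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive scheduling delivers content before it is requested, and every wrong forecast consumes capacity that real requests need. We characterize the delay attainable with such forecasts in multi-user, multi-AP caching networks. We assume i.i.d. finite-state channels, known statistics, finite forecast models that are independent across users and due slots, and no reuse of mis-predicted data. Forecasts may mistake file types and sizes and may be revised in every slot.

The characterization is a single convex program. Every scheduler with finite mean backlog, even one that knows all future channel states, yields a feasible point. Every feasible point yields an online scheduler. The two directions differ by $O(\delta)$ in normalized throughput, by a factor $O(L^4)$ in backlog and in forecast lead time, and by an additive backlog of $O(L^4R)$ per queue. Here $R$ bounds one slot's traffic, and $L$ is logarithmic in the network size, $1/\delta$ and the inverse load margin. For a fixed network in heavy traffic with nondegenerate arrivals, the program reduces to a matroid spanning condition at each time scale. This identifies which users must be predicted, how accurately, and how far ahead.

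## 1 Introduction

In a wireless caching network, files are stored at access points (APs), and users are repeatedly associated with APs that hold the files they need. When requests can be forecast, part of the delivery can take place in advance.

Huang, Zhao, Gao, Shao, Qian and Yang [1] asked what the fundamental benefit of such predictive scheduling is, and how prediction errors affect it. They analyzed one scheduler, PUARA, under perfect prediction. They studied type errors, size errors and errors that grow with lead time by simulation.

The general question is difficult because three effects interact. A wrong forecast uses up load margin. An early forecast allows more pre-service, but is usually less reliable. Re-association lets one user's forecast help another, to an extent that depends on the cache placement and the channels.

We answer the question up to polylogarithmic factors, under the independence, boundedness and no-reuse assumptions of Section 3. Our contributions are as follows.

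- **Characterization.** We give a second-order cone program in which the forecasts of a queue appear only through a waste rate and one concave function of the time scale.
- **Converse.** Every scheduler with finite mean backlog satisfies the program after its backlogs and lead times are enlarged by a logarithmic factor. There is also an additive backlog term and an arbitrarily small throughput loss (Theorem 1).
- **Algorithm Design.** With known statistics, an online scheduler attains the program with losses of the same kind, now polylogarithmic (Theorem 2). Its association layer never reads a forecast. The constants in Theorems 1 and 2 are absolute.
- **Heavy-Traffic Law.** For a fixed network with nondegenerate arrivals, the optimal backlog is governed by the largest time scale at which the well-predicted queues fail to span the bottlenecks (Theorem 3). This gives exact delay exponents for a family of noisy forecasts with generic parameters.

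Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 gives the program, the scheduler and the main theorems. Section 5 treats heavy traffic, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

**Predictive scheduling:** Huang *et al.* [2] showed that a perfect lookahead window shifts the delay distribution of a fully efficient scheduler. This is the basis of the analysis in [1]. Zhang *et al.* [3] and Liu *et al.* [4] analyzed delay with uncertain predictions in a single queue. Other work on imperfect predictions optimizes timely throughput [5], outage probability [6] or service cost [7]. Forecasts that improve over time appear in [7]. Spencer *et al.* [8] studied future information without pre-service.

**Delay without prediction:** Optimal cost-delay tradeoffs were found by Berry and Gallager [9] and by Neely [10]. Our bottleneck matrix plays the role of Harrison's workload matrix [11]. Heavy-traffic scheduling in generalized switches is treated in [12], [13].

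To our knowledge, these works do not give a converse over all schedulers, together with a nearly matching scheduler, for the delay of a network with imperfect forecasts.

**Techniques:** Describing a queue through its dominant time scale is a classical idea [14]. Ameen and Wang [15] use a hierarchy of time scales in an input-queued switch. Our converse adapts the proof of the level-one inequality [16] to extract an affine decision rule, in the sense of [17], from an arbitrary scheduler. Our rounding step modifies the self-balancing walk of Alweiss, Liu and Sawhney [18] so that it also cancels channel noise. The earliest-deadline argument is standard [19].

## 3 System Model and Problem Formulation

### 3.1 Basic System Settings

There are $U$ users, $H$ APs and $F$ file types. Each user has one queue per type, giving $n=UF$ queues indexed by $i$. Time is slotted, data is divisible, and queues start empty. The channel states $\omega(t)$ are i.i.d. on a finite set, with probabilities $\pi_\omega>0$. We write $\mathbb E_\pi$ for the average over states and $\|\cdot\|$ for the Euclidean norm.

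### 3.2 User-AP Association and Cache Placement

Let $x_{uhf}\ge0$ be the share of AP $h$ given to user $u$ for type $f$. It is zero unless $h$ reaches $u$ and caches $f$. We require
$$\sum_{h,f}x_{uhf}\le1\quad\forall u,\qquad \sum_{u,f}x_{uhf}\le1\quad\forall h.$$
Queue $(u,f)$ receives service $\sum_hC_{uh}(\omega)x_{uhf}$, where $C_{uh}$ is the link rate. This polytope contains all decisions allowed in [1]. Its vertices are matchings, in which each AP serves one user or idles.

Our proofs use only the following structure. In state $\omega$, the decision lies in a bounded polytope
$$P_\omega=\{x:\sigma_{\omega j}(x)\ge0,\ j=1,\dots,m\},$$
where each $\sigma_{\omega j}$ is affine. The service vector $\mu=B_\omega x$ is linear in $x$ and nonnegative on $P_\omega$. In the caching network, $m\le UHF+U+H$.

### 3.3 User Traffic and Forecast Model

The demand of one user in one slot $t$, together with all forecasts of it, is called an *episode due at $t$*. It is described by a finite probability space with the following data.

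- There is a list of candidate chunks $k$. Each has a size $c_k$, belongs to one of the user's queues, and can be fetched at most $D_k\le D$ slots early.
- An indicator $Y_k\in\{0,1\}$ says whether chunk $k$ is requested. The episode is fully revealed at the end of slot $t$.
- A filtration $\mathcal F_D\subseteq\dots\subseteq\mathcal F_0$ describes the forecasts. The information $\mathcal F_d$ is available at the start of slot $t-d$. We call $d$ the *lead time*.

Episodes are independent of each other and of the channels. Those of one user are identically distributed. Chunks of different episodes are different data, so a wrongly fetched chunk is never reused.

Writing $k\in i$ for the chunks of queue $i$, the arrivals are $A_i(t)=\sum_{k\in i}c_kY_k$, with mean $\lambda_i$. A type error is uncertainty about which file's chunks are requested. A size error is uncertainty about where a file ends.

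Let $R$ be a common upper bound on $\|B_\omega x\|$, on the norm of one user's arrival vector, and on $\sum_{k\in i}c_k$ for each $i$. With one candidate file of size at most $A_{\max}$ per type and one requested type per slot, we can take $R=\max\{A_{\max},\sqrt H\,C_{\max}\}$, where $C_{\max}$ is the largest link rate.

### 3.4 Predictive Scheduling Model

In slot $t$, a scheduler chooses $x(t)\in P_{\omega(t)}$. It spends the service of each queue on that queue's waiting requests or candidate chunks. The backlog $Q_i(t)$ is the amount requested but not yet delivered at the start of slot $t$.

A *general* scheduler may use all demand information revealed so far, private randomness, and the entire channel sequence, including its future. An *online* scheduler sees channel states only up to the present and plays only vertices of $P_{\omega(t)}$.

### 3.5 System Objectives

Let $r_\omega:P_\omega\to[0,1]$ be affine, for example the normalized total service used in [1]. A scheduler *achieves* $(\phi,q)$, with $q\in[0,\infty)^n$, if
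$$\liminf_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\,r_{\omega(s)}(x(s))\ge\phi,\qquad \limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\,Q_i(s)\le q_i\quad\forall i.$$
By Little's law, $q_i/\lambda_i$ is the corresponding bound on mean delay.

We assume a load margin $\varepsilon\in(0,1]$. That is, some choice of $x_\omega\in P_\omega$ satisfies
$$\mathbb E_\pi[B_\omega x_\omega]\ge\lambda+\varepsilon R\mathbf 1.\tag{1}$$
The problem is to determine the achievable pairs.

## 4 User-AP Association with Imperfect Forecasts

### 4.1 The Static Program

A *plan* $g$ specifies how much of each chunk to fetch at each lead time, using only the forecasts of that episode. It consists of $\mathcal F_d$-measurable variables $g_{k,d}\ge0$, for $0\le d\le D_k$, with $\sum_dg_{k,d}\le c_k$. Its *waste* and its *cushion* are
$$w_i=\mathbb E\sum_{k\in i}\sum_dg_{k,d}(1-Y_k),\qquad s_i^a(T)=\mathbb E\sum_{k\in i}\sum_dg_{k,d}Y_k\min\{ad,T\}.$$
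Thus $s_i^1(T)$ is the expected amount of the next $T$ slots' demand that has already been fetched. The parameter $a>0$ rescales all lead times.

For nominal decisions $\bar x_\omega\in P_\omega$, let $\bar\mu=\mathbb E_\pi[B_\omega\bar x_\omega]$, and let $b=\bar\mu-\lambda$ be the surplus service. The noise in slot $t$ is
$$\xi(t)=A(t)-\lambda-\big(B_{\omega(t)}\bar x_{\omega(t)}-\bar\mu\big).$$
Its covariance is $\Sigma=VV^{\mathsf T}$, where $V$ consists of the columns of $\operatorname{Cov}(A)^{1/2}$ and the columns $\sqrt{\pi_\omega}(B_\omega\bar x_\omega-\bar\mu)$. Note that $V$ is affine in $\bar x$.

**Definition 1.** The region $\mathcal R(a)$ consists of the pairs $(\phi,q)$, $q\ge0$, for which there are $\bar x$, a plan $g$ and matrices $M_{T,\omega}$ such that, for all $T=1,2,4,\dots$, all $\omega$ and all $i$,
$$\mathbb E_\pi[r_\omega(\bar x_\omega)]\ge\phi,\qquad w\le b,\tag{P1}$$
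$$\bar x_\omega+M_{T,\omega}v\in P_\omega\quad\text{whenever }\|v\|\le1,\tag{P2}$$
$$\Big\|\operatorname{row}_i\Big(\sqrt T\,V-T\,\mathbb E_\pi[B_\omega M_{T,\omega}]\Big)\Big\|\le q_i+s_i^a(T)+b_iT.\tag{P3}$$

**Remark 1:** Over $T$ slots the noise has size $\sqrt T\,V$. Re-association cancels part of it, within the limit (P2). Constraint (P3) says that the rest must fit into the backlog, the cushion and the surplus.

Constraint (P2) is equivalent to $\|\nabla\sigma_{\omega j}M_{T,\omega}\|\le\sigma_{\omega j}(\bar x_\omega)$ for all $j$, with gradients written as rows. So all constraints are linear or second-order cone constraints, jointly in all variables.

### 4.2 Algorithm Design

Choose units with $R=1$ and fix $\delta\in(0,1)$. Let $\Lambda$ be the least power of two that is at least $C_*nm/(\delta\varepsilon)$, and put
$$\ell=200\ln\Lambda,\qquad N=\lceil144^2\ell^3\rceil,\qquad T_k=2^k,\qquad T_K=\Lambda^4.$$
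The absolute constant $C_*$ is large enough that $N\le\Lambda$.

The scheduler starts from a solution for $\mathcal R(1/N)$, regularized as in Appendix A so that $b_i\ge\Lambda^{-2}$. It uses only the scales below $T_K$. Define gains and moving averages by
$$Z_{k,\omega}=\sqrt{T_k}\,M_{T_k,\omega}V^{\mathsf T}(\Sigma+I/T_k)^{-1},\qquad \bar\xi_k(t)=\frac1{NT_k}\sum_{j=0}^{NT_k-1}\xi(t-1-2j).$$
The desired correction to the nominal decision is
$$z_\omega(t)=\sum_{k=0}^{K-1}Z_{k,\omega}\big(\bar\xi_k(t)-\bar\xi_{k+1}(t)\big).\tag{2}$$

**Algorithm 1 (association, at the operation center).** Divide time into frames of $\Lambda^8$ slots. At the start of each frame, set $W^0=W^1=0\in\mathbb R^n$ and treat all earlier values of $\xi$ as zero. In slot $t$, with $W=W^{t\bmod2}$:

1. For each $\omega$, set $x'_\omega=\bar x_\omega+2z_\omega(t)$ if this point is in $P_\omega$, and $x'_\omega=\bar x_\omega$ otherwise. Set $\nu(t)=\frac12\mathbb E_\pi[B_\omega(x'_\omega-\bar x_\omega)]$.
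2. Observe $\omega=\omega(t)$. Draw independent random vertices $y',y''$ of $P_\omega$ with means $x'_\omega$ and $\bar x_\omega$. Set $\eta=B_\omega(y'-y'')$ and $p=\frac12-W\cdot\eta/(72\ell)$.
3. If $p\in[0,1]$, draw $\chi\sim\mathrm{Bernoulli}(p)$, and play $y'$ if $\chi=1$ and $y''$ if $\chi=0$. Otherwise declare a *failure*, set $\chi=p$, and play $y''$.
4. Update $W\leftarrow W+B_\omega(y''-\bar x_\omega)+\chi\eta-\nu(t)$.

**Algorithm 2 (pre-service, at each queue).**

1. For each episode due at slot $D$ or later, release an amount $g_{k,d}/4$ of chunk $k$ as a job at lead time $d$.
2. When an episode is revealed, release the rest of its requested chunks.
3. Serve released jobs in order of due slot. Keep a job even if it turns out to be wrong.

**Remark 2:** Algorithm 1 depends on the forecast model only through the static solution, and it reads no forecasts while running. Its averages use odd lags, so corrections in even slots depend only on inputs in odd slots, and conversely. The analysis of step 3 needs this independence.

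### 4.3 Performance Analysis

Let $L=\ln\big(2nm/(\delta\varepsilon)\big)$. The following results hold under the assumptions of Section 3, for every $\delta\in(0,1)$, with absolute constants $C$.

**Theorem 1 (converse).** *If a general scheduler achieves $(\phi,q)$, then*
$$\big(\phi-\delta,\ CL(q+R\mathbf 1)\big)\in\mathcal R(CL).$$

Appendix B gives the proof.

**Theorem 2 (achievability).** *If $(\phi,q)\in\mathcal R\big(1/(CL^3)\big)$, then the online scheduler formed by Algorithms 1 and 2 achieves*
$$\big(\phi-\delta,\ CL^3(q+R\mathbf 1)\big).$$

Appendices C to E give the proof. Both bounds hold for all queues simultaneously. The factor $L$ does not depend on the window $D$, the forecast model or the number of channel states.

To *advance* the forecasts by an integer factor $a$ means to make $\mathcal F_d$ available at lead time $ad$ and to multiply each $D_k$ by $a$.

**Corollary 1.** *Suppose a general scheduler achieves $(\phi,q)$. With forecasts advanced by $\lceil CL^4\rceil$, Algorithms 1 and 2 achieve $\big(\phi-2\delta,\ CL^4(q+R\mathbf 1)\big)$.*

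To see this, take the plan from Theorem 1 and multiply its lead times by the advance factor. Its waste is unchanged, and the parameter of its cushion is multiplied by that factor. Theorem 2 then applies.

**Remark 3:** The loss in lead time is a real restriction. Delay can fall exponentially with the window [3], so near a critical window our two backlog bounds can be far apart. The additive term also makes the bounds weak for queues whose backlog is much smaller than $R$.

## 5 Heavy-Traffic Results

### 5.1 Basic Settings and the Delay Law

Fix the network and $R$. Assume that the capacity polytope $\mathcal C=\{\mathbb E_\pi[B_\omega x_\omega]:x_\omega\in P_\omega\}$ is downward closed in $\mathbb R_+^n$, as it is for caching networks.

Let $\lambda=(1-\varepsilon)\lambda^*$ with $\varepsilon\le1/2$, where $\lambda^*$ is a fixed boundary point of $\mathcal C$ with positive entries. Then (1) holds with a fixed multiple of $\varepsilon$. Assume $\operatorname{Cov}(A)\succeq\sigma_0^2I$ for a fixed $\sigma_0>0$. The episodes may otherwise depend on $\varepsilon$ in any way. Let $Q^*$ be the infimum of $\sum_iq_i$ over achievable backlog vectors, with no throughput requirement.

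The *bottleneck matrix* $\Gamma$ has as its rows the outer normals of the facets of $\mathcal C$ through $\lambda^*$. These rows are nonnegative. A set of queues is *spanning* if its columns span the column space of $\Gamma$.

The best cushion that the load margin can pay for is
$$s_i^*(T)=\max\{s_i^1(T):g\text{ is a plan with }w_i\le\varepsilon\}.$$
Let $T^*(\kappa)$ be the largest power of two $T\le\varepsilon^{-2}$ for which $\{i:\kappa s_i^*(T)\ge\sqrt T\}$ is not spanning. Set $T^*(\kappa)=1$ if there is none.

**Theorem 3.** *In this setting, let $\kappa=C\ln^4(1/\varepsilon)$, where $C$ is a large constant depending only on the network, $R$, $\lambda^*$ and $\sigma_0$. For both online and general schedulers,*
$$\frac{\sqrt{T^*(\kappa)}}{\kappa}-1\ \le\ Q^*\ \le\ \kappa\sqrt{T^*(1/\kappa)}.$$

Appendix F gives the proof.

### 5.2 Performance under Specific Forecasts

**Type errors and size errors:** Suppose $\mathbb P(Y_k=0\mid\mathcal F_d)\ge e_0$ always holds, for a fixed $e_0>0$. This is the case for type errors at a fixed rate. Then $s_i^*(T)\le\varepsilon T/e_0$, so $Q^*\ge\varepsilon^{-1+o(1)}$ for every window.

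Suppose instead that a fixed fraction of the demand of a queue is certain $D$ slots ahead, as with bounded relative size errors. Then $s_i^*(T)=\Theta(\min\{T,D\})$. If such queues are spanning and $D\ge C\kappa/\varepsilon$, then $Q^*=O(\kappa^2)$. The simulations of [1] found type errors more harmful than size errors. In heavy traffic, the two can differ by the entire delay exponent.

**Rare and noisy alarms:** Give each queue one chunk per slot, independently of the other queues. The chunk of queue $i$ becomes available $\lceil\varepsilon^{-d_i}\rceil$ slots early, where $d_i\ge0$. At that time an alarm may be raised, and nothing more is learned until the chunk is due.

The alarm has probability $\Theta(\varepsilon^{\alpha_i})$ and, when raised, is false with probability $\Theta(\varepsilon^{\beta_i})$, where $\alpha_i,\beta_i\in[0,1]$. Without an alarm, the request probability is bounded away from one. Put $\rho_i=\max\{\alpha_i,1-\beta_i\}$.

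**Corollary 2.** *In the setting of Section 5.1, suppose that no $d_i-\rho_i$ equals $1$ or any $\rho_j$. Then $1+Q^*=\varepsilon^{-\gamma+o(1)}$, where*
$$\gamma=\sup\Big(\{0\}\cup\big\{z\in[0,1]:\{i:\rho_i\le z\le d_i-\rho_i\}\text{ is not spanning}\big\}\Big).$$

Each forecast thus covers a band of time scales, and the bands of different users combine. For example, take one bottleneck shared by two queues, with $(\alpha,\beta,d)=(0,1,\frac23)$ and $(\frac12,\frac12,2)$. The first forecast alone leaves $\gamma=1$. The second alone gives $\gamma=\frac12$. Together they give $\gamma=0$.

**Which queues to predict:** Let $U=H=F\ge2$, with unit link rates, type $f$ cached only at AP $f$, and $\lambda^*_{uf}=1/H$. Then $\Gamma$ is the incidence matrix of the complete user-AP graph. A set of queues is spanning exactly when it contains a spanning tree. Perfect forecasts with window $C\kappa/\varepsilon$ on $2H-1$ suitable queues therefore make all $H^2$ backlogs polylogarithmic. If fewer queues can be pre-served, then $Q^*\ge\varepsilon^{-1+o(1)}$.

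## 6 Conclusions

For i.i.d. channels and independent episodes without reuse, one convex program describes the throughput and backlogs attainable with imperfect, evolving forecasts. It is accurate up to a small throughput loss, polylogarithmic factors in backlog and lead time, and an additive backlog term. Within these losses, association can be separated from pre-service.

Several questions remain open: whether the additive term can be removed, what happens at a critical window, and whether the bounds can be met with unknown statistics. The program also lists all channel states and forecast outcomes, so it need not be small for a compactly described network.

## Appendix A: Preliminaries

In Appendices A to E we take $R=1$ and use the parameters of Section 4.2. Thus $\ell=\Theta(L)$ and $K+2\le\ell$. Arrivals and services have entries in $[0,1]$, so every row of $V$ has norm at most one.

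**Regularization.** Let $\sigma_{\omega j}^{\max}$ be the maximum of $\sigma_{\omega j}$ on $P_\omega$. Average the $m$ maximizers, and mix the result, with weight $\varepsilon/2$, into the decisions in (1). This gives decisions $x^\circ$ with surplus at least $\varepsilon/2$ and
$$\sigma_{\omega j}(x_\omega^\circ)\ge\varepsilon\sigma_{\omega j}^{\max}/(2m).$$
They solve the program with $g=0$, $M=0$, $\phi=0$ and $q=\mathbf 1/\varepsilon$, since $\sqrt T\le1/\varepsilon+\varepsilon T/2$.

To *regularize* a point, mix this solution into it with weight $\delta\varepsilon/2$. Every satisfied constraint remains satisfied, by convexity. The throughput falls by at most $\delta/2$, and each $q_i$ grows by at most one. If $b\ge0$ beforehand, then afterwards $b_i\ge\delta\varepsilon^2/4\ge\Lambda^{-2}$. In particular, $M_T=0$ then satisfies (P3) for all $T\ge\Lambda^4$.

**Lemma 1.** *Let $X=\sum_tv_t\cdot\xi(t)$ be a finite sum with deterministic $v_t$. Suppose $\sum_tv_t^{\mathsf T}\Sigma v_t\le S^2$ and $\|v_t\|^2\le S^2/\ell$ for all $t$. Then $\mathbb P(|X|>3S\sqrt\ell)\le2e^{-\ell}$. Moreover, every bounded random variable $f$ satisfies*
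$$|\mathbb E[fX]|\le3S\sqrt\ell\,\big(\mathbb E|f|+4e^{-\ell}\|f\|_\infty\big).$$
*The same holds if the channel term of one slot is deleted from $X$.*

*Proof.* $X$ is a sum of independent centered terms: in each slot, one per user and one for the channel. Each has absolute value at most $2S/\sqrt\ell$, and their total variance is at most $S^2$. Bernstein's inequality [20] gives
$$\mathbb P\Big(|X|>S\sqrt{2y}+\frac{4Sy}{3\sqrt\ell}\Big)\le2e^{-y}.$$
Hence $\mathbb P(|X|>3jS\sqrt\ell)\le2e^{-j\ell}$ for all real $j\ge1$. Integrating gives $\mathbb E[|X|;\,|X|>3S\sqrt\ell]\le12S\sqrt\ell e^{-\ell}$. Now split $\mathbb E[fX]$ according to whether $|X|>3S\sqrt\ell$. ∎

## Appendix B: Proof of Theorem 1

Write $\langle f(t)\rangle$ for the limit of the time averages of $\mathbb Ef(t)$. We take all limits along one subsequence on which the finitely many bounded averages below converge. These limits are unchanged by time shifts.

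**Step 1: the static variables.** Put $\bar x_\omega=\langle\mathbb E[x(t)\mid\omega(t)=\omega]\rangle$.

Consider the amount of chunk $k$ sent at lead time $d$, and take its conditional expectation given its own episode. Let $g_{k,d}$ be the time average of this function on the episode space. The amount sent is determined by $\mathcal F_d$ and by variables independent of the episode. So $g_{k,d}$ is $\mathcal F_d$-measurable, and $g$ is a plan.

Let $J(t)$ be the correctly pre-served data held at the start of slot $t$ for episodes due at $t$ or later. Let $O(t)\ge0$ be the service in slot $t$ that is unused or spent on wrong chunks. Then
$$Q(t+1)-J(t+1)=Q(t)-J(t)+A(t)-\mu(t)+O(t).\tag{3}$$
The process $J$ is bounded. The sequence $\mathbb EQ_i(t)$ has bounded increments and bounded averages, so it is $O(\sqrt t)$. Averaging (3) gives $b=\langle O\rangle\ge w$. This proves (P1).

**Step 2: one time scale.** Fix a power of two $T\le\Lambda^4$. Sums over $s$ now run over the block $t\le s<t+T$. Put $G=\sum_s\xi(s)$. By (3),
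$$G=\sum_sB_{\omega(s)}\big(x(s)-\bar x_{\omega(s)}\big)+\Phi,\tag{4}$$
where
$$\Phi=Q(t+T)-Q(t)-J(t+T)+J(t)+Tb-\sum_sO(s).$$
Equation (4) shows that $|\Phi_i|\le3T$.

The change in $J_i$ is the useful data sent in the block and due after it, minus the useful data sent before the block and due in it. A bit sent at lead time $d$ is counted in each of these terms for $\min\{d,T\}$ values of $t$. Each term therefore has average $s_i^1(T)$, and
$$\langle|\Phi_i|\rangle\le2\big(q_i+s_i^1(T)+b_iT\big).\tag{5}$$

**Step 3: regression on the noise.** Set $\hat\Sigma=\Sigma+(\ell/T)I$ and
$$Z_\omega=\frac1T\Big\langle\sum_s\mathbb E\big[(x(s)-\bar x_\omega)G^{\mathsf T}\mid\omega(s)=\omega\big]\Big\rangle\hat\Sigma^{-1}.$$
Multiply (4) by $G^{\mathsf T}\hat\Sigma^{-1}/T$ and average. Since $\mathbb E[GG^{\mathsf T}]=T\Sigma$,
$$I-\mathbb E_\pi[B_\omega Z_\omega]=\frac\ell T\hat\Sigma^{-1}+\frac1T\langle\Phi G^{\mathsf T}\rangle\hat\Sigma^{-1}.$$
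For $\|v\|\le1$, the vector $\hat v=\hat\Sigma^{-1}Vv$ satisfies $\hat v^{\mathsf T}\hat\Sigma\hat v\le1$. In particular, $\|\hat v\|^2\le T/\ell$. Lemma 1 therefore applies to $\hat v\cdot G$ with $S=\sqrt T$. Taking $f=\Phi_i$ and maximizing over $v$ gives
$$\big\|\operatorname{row}_i\big((I-\mathbb E_\pi[B_\omega Z_\omega])V\big)\big\|\le\sqrt{\ell/T}\,\big(2+3\langle|\Phi_i|\rangle\big).\tag{6}$$

Next condition on $\omega(s)=\omega$. The channel term of slot $s$ in $G$ becomes a constant, and its contribution to $Z_\omega$ averages to zero by the definition of $\bar x$. The rest of $G$ is centered and independent of $\omega(s)$. Apply Lemma 1 to it with the nonnegative variable $f=\sigma_{\omega j}(x(s))$, and average. This gives
$$\|\nabla\sigma_{\omega j}Z_\omega V\|\le3\sqrt{\ell T}\,\big(\sigma_{\omega j}(\bar x_\omega)+4e^{-\ell}\sigma_{\omega j}^{\max}\big).\tag{7}$$

**Step 4: rescaling.** Choose a power of two $a\in[36\ell,72\ell)$ and put $M_{aT,\omega}=Z_\omega V/\sqrt{aT}$. By (5) and (6), the left side of (P3) at scale $aT$ is at most
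$$a\big(q_i+1+s_i^1(T)+b_iT\big)=a(q_i+1)+s_i^a(aT)+b_i\,aT.$$
At scales below $a$, take $M=0$. Thus (P3) holds at all scales up to $\Lambda^4$, with parameter $a$ and backlog vector $a(q+\mathbf 1)$. By (7),
$$\|\nabla\sigma_{\omega j}M_{aT,\omega}\|\le\tfrac12\sigma_{\omega j}(\bar x_\omega)+2e^{-\ell}\sigma_{\omega j}^{\max}.$$

Now regularize. The point $x^\circ$ contributes at least $\sigma_{\omega j}^{\max}/(m\Lambda^2)\ge2e^{-\ell}\sigma_{\omega j}^{\max}$ to each slack, so (P2) holds exactly. At scales above $\Lambda^4$, take $M=0$. ∎

## Appendix C: The Rounding Step

**Lemma 2.** *Fix a parity and condition on the inputs of all slots of the other parity. At any fixed time, the vector $W$ of the chosen parity satisfies $\mathbb EW=0$ and $\|W\|\le5\Lambda^8$. Moreover,*
$$\mathbb P(|v\cdot W|>36\ell)\le2e^{-\ell}\quad\text{whenever }\|v\|\le2.$$
*Each slot is a failure with probability at most $2e^{-\ell}$.*

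*Proof.* Under the conditioning, $x'_\omega$ and $\nu(t)$ are deterministic in slots of the chosen parity. The triple $(\omega(t),y',y'')$ is independent of the current $W$. Put
$$\eta'=B_\omega(y'-\bar x_\omega),\qquad\eta''=B_\omega(y''-\bar x_\omega),\qquad\zeta=\tfrac12(\eta'+\eta'')-\nu(t),$$
and let $c=1/(72\ell)$. The update is
$$W^+=(I-c\eta\eta^{\mathsf T})W+\zeta+(\chi-p)\eta.$$
Here $\|\eta\|\le2$, $\|\zeta\|\le3$ and $\mathbb E\zeta=0$. Given $W$ and the triple, $\chi-p$ is centered and lies in an interval of length one. The first two claims follow.

Given $\omega(t)$, the vector $\eta''$ is centered and independent of $\eta'$. Hence $\mathbb E(v\cdot\zeta)^2\le\frac14\mathbb E(v\cdot\eta)^2$.

We show by induction that
$$\mathbb Ee^{v\cdot W}\le e^{81\ell\|v\|^2}\quad\text{for }\|v\|\le\tfrac14.\tag{8}$$
By Hoeffding's lemma, averaging over $\chi$ contributes a factor of at most $e^{(v\cdot\eta)^2/8}$. Next average over $W$, applying (8) to $v'=(I-c\eta\eta^{\mathsf T})v$. Since $\|v'\|^2\le\|v\|^2-c(v\cdot\eta)^2$ and $81\ell c=9/8$, we obtain
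$$\mathbb Ee^{v\cdot W^+}\le e^{81\ell\|v\|^2}\,\mathbb Ee^X,\qquad X=v\cdot\zeta-(v\cdot\eta)^2.$$
We have $X\le1$, so $e^X\le1+X+X^2$. Because $(v\cdot\eta)^2\le\frac14$,
$$\mathbb EX^2\le2\mathbb E(v\cdot\zeta)^2+2\mathbb E(v\cdot\eta)^4\le\mathbb E(v\cdot\eta)^2=-\mathbb EX.$$
Thus $\mathbb Ee^X\le1$, which proves (8).

For $\|v\|\le2$, Markov's inequality with (8) at $\pm v/18$ gives the tail bound. A failure means $|\eta\cdot W|>36\ell$, and $\eta$ is independent of $W$. ∎

## Appendix D: The Association Layer

From here on, $b$ and $s^a$ refer to the regularized solution. Its backlog vector is at most $q+\mathbf 1$.

**Lemma 3.** *With probability at least $1-\Lambda^{-85}$, every queue $i$ and every interval of $\tau$ slots in a given frame satisfy*
$$\sum_t\big(A_i(t)-\mu_i(t)\big)\le\tfrac1{16}\min\big\{N(q_i+2)+s_i^1(\tau),\,3N\Lambda^4\big\}-\tfrac{15}{16}b_i\tau+145\ell.$$
*The expected throughput in every slot is at least $\phi-\delta$.*

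*Proof.* For a row vector $v$, write $|v|_k^2=v(\Sigma+I/T_k)v^{\mathsf T}$. Suppose $|\alpha_t|\le\alpha$, with at most $8NT_k$ of the $\alpha_t$ nonzero. Since $N\ge\ell$, Lemma 1 applies with $S=3\alpha\sqrt{NT_k}|v|_k$. Outside an event of probability $2e^{-\ell}$,
$$\Big|\sum_t\alpha_t\,v\xi(t)\Big|\le9\alpha\sqrt{\ell NT_k}\,|v|_k.\tag{9}$$
We also use $|fV^{\mathsf T}(\Sigma+I/T_k)^{-1}|_k\le\|f\|$, which holds for every row $f$.

**Step 1: feasibility.** By (P2), $|\nabla\sigma_{\omega j}Z_{k,\omega}|_k\le\sqrt{T_k}\,\sigma_{\omega j}(\bar x_\omega)$. Apply (9) to each term of (2) with $\alpha=1/(NT_k)$. This gives
$$|\nabla\sigma_{\omega j}z_\omega(t)|\le9K\sqrt{\ell/N}\,\sigma_{\omega j}(\bar x_\omega)\le\tfrac12\sigma_{\omega j}(\bar x_\omega).$$
So for each $\omega$ and $t$, the event $\mathcal E=\{\bar x_\omega+2z_\omega(t)\notin P_\omega\}$ has probability at most $2mKe^{-\ell}$.

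Let $f$ be affine with values in $[0,1]$ on $P_\omega$. Then (P2) gives $\|\nabla fM_{T,\omega}\|\le1$, so $\nabla fz_\omega(t)$ has standard deviation at most $3K/\sqrt N\le1$. By Cauchy-Schwarz,
$$\mathbb E\big[|\nabla fz_\omega(t)|;\ \mathcal E\big]\le\Lambda^{-99}.\tag{10}$$

**Step 2: the uncorrected noise.** Put $E_k=I-\mathbb E_\pi[B_\omega Z_{k,\omega}]$, and let $F_k$ be the matrix in (P3) at scale $T_k$. Direct substitution gives
$$E_k=\Big(\frac{I}{T_k}+\frac{F_kV^{\mathsf T}}{\sqrt{T_k}}\Big)(\Sigma+I/T_k)^{-1}.$$
The rows of $F_k$ obey (P3), and by (P2) they also have norm at most $2T_k$. Hence $|\operatorname{row}_iE_k|_k\le\psi_i(T_k)/\sqrt{T_k}$, where
$$\psi_i(T)=\min\{q_i+2+s_i^{1/N}(T),\,3\Lambda^4\}+b_iT.$$
This function is concave, nondecreasing and at least two. In particular, $\min\{1,y/T\}\psi_i(T)\le\psi_i(y)$ for $y\ge0$.

Now decompose
$$\xi-\mathbb E_\pi[B_\omega z_\omega]=(\xi-\bar\xi_0)+\sum_{k<K}E_k(\bar\xi_k-\bar\xi_{k+1})+\bar\xi_K,\tag{11}$$
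and sum coordinate $i$ over an interval of length $\tau$. In the sum of $\bar\xi_k$, each $\xi(s)$ has a coefficient between $0$ and $\min\{1,\tau/(NT_k)\}$. This coefficient equals the indicator of the interval, except in the $2NT_k$ slots preceding either endpoint. The three kinds of term are bounded as follows.

- The first term has at most $4N$ nonzero coefficients, each of absolute value at most one. By (9), it is at most $18\sqrt{\ell N}$.
- Term $k$ has at most $8NT_k$ nonzero coefficients, each of absolute value at most $\min\{1,\tau/(NT_k)\}$. By (9), it is at most $9\sqrt{\ell N}\,\psi_i(\tau/N)$.
- The last term has nonnegative coefficients of size at most $\tau/(N\Lambda^4)$ and total at most $\tau$. Lemma 1 with $S=\tau/(\sqrt N\Lambda^2)$ bounds it by $3\sqrt{\ell N}\,b_i\tau/N$.

Except with probability $2(K+2)e^{-\ell}$, the sum of (11) is therefore at most
$$9(K+2)\sqrt{\ell N}\,\psi_i(\tau/N)\le\tfrac1{16}N\psi_i(\tau/N).\tag{12}$$
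Note that $Ns_i^{1/N}(\tau/N)=s_i^1(\tau)$.

**Step 3: the actual service.** In a slot without failure,
$$A-\mu=\big(\xi-\mathbb E_\pi[B_\omega z_\omega]\big)-b-(W^+-W)-\big(\nu-\mathbb E_\pi[B_\omega z_\omega]\big).$$
The $W$ terms telescope for each parity. By Lemma 2 they contribute at most $4\cdot36\ell$ in each coordinate, except with probability $8e^{-\ell}$.

By (10) and Markov's inequality, the last terms have total absolute value at most one over the frame in every coordinate, except with probability $\Lambda^{-90}$. Combine these bounds with (12). A union bound over failures, queues and at most $\Lambda^{16}$ intervals proves the first claim.

**Step 4: throughput.** Under the conditioning of Lemma 2, $W$ is centered and independent of $(\omega(t),y',y'')$. Thus
$$\mathbb E\big[r(y'')+\chi\,(r(y')-r(y''))\big]=\tfrac12\mathbb E\big[r(x')+r(\bar x)\big].$$
The expression inside the left expectation is the actual throughput unless there is a failure. Failures change the expectation by at most $12\Lambda^8e^{-\ell}$. Since $\mathbb Ez_\omega(t)=0$, (10) shows that the right side is within $\Lambda^{-99}$ of $\mathbb E_\pi[r_\omega(\bar x_\omega)]\ge\phi-\delta/2$. ∎

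## Appendix E: Proof of Theorem 2

We have $N=O(L^3)$, and $\mathcal R(a)$ increases with $a$. So the hypothesis provides a solution for $\mathcal R(1/N)$. Lemma 3 gives the throughput, and it remains to bound the backlog of a fixed queue $i$.

Let $X(r)$ be the amount of wrong data that the plan $g/4$ releases to this queue from the episode due at $r$. For $r<D$, define it as if the plan had been used. Put
$$\Delta(s,t)=\sum_{r=s}^{t-1}\big(A_i(r)+X(r)-\mu_i(r)\big).$$
Every summand lies in $[-1,1]$. Let $\Xi(s,t)\ge0$ be the amount of requested data that is due in $[s,t)$ and was released before slot $s$.

**Step 1: a pathwise bound.** Jobs due before $t$ have priority over all other jobs. Let $s\le t$ be the earliest slot such that all service in $[s,t)$ goes to these jobs. Those released before $s$ are then finished before $s$.

Those released later come from episodes due in $[s,t)$, apart from at most one unit due at $s-1$. Therefore
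$$Q_i(t)\le1+\max_{s\le t}\big(\Delta(s,t)-\Xi(s,t)\big).\tag{13}$$

**Step 2: concentration.** If $S$ is a sum of independent $[0,1]$ variables, then $\mathbb Ee^S\le e^{2\mathbb ES}$ and $\mathbb Ee^{-S}\le e^{-\mathbb ES/2}$. We have $\mathbb EX(r)\le b_i/4$. For $s\ge D$, we also have $\mathbb E\Xi(s,t)=s_i^1(t-s)/4$. Since episodes are independent, each of the bounds
$$\sum_{r=s}^{t-1}X(r)\le\tfrac12b_i(t-s)+\ell,\qquad\Xi(s,t)\ge\tfrac18s_i^1(t-s)-\ell\tag{14}$$
fails with probability at most $e^{-\ell}$, the second for $s\ge D$.

Call a frame *good* if the bound of Lemma 3 and the first bound in (14) hold on all its intervals. A frame is good except with probability $\Lambda^{-80}$. On an interval of length $\tau$ in a good frame,
$$\Delta\le\tfrac1{16}\big(N(q_i+2)+s_i^1(\tau)\big)+146\ell.$$
Over a whole good frame,
$$\Delta\le\tfrac3{16}N\Lambda^4-\tfrac7{16}\Lambda^6+146\ell\le-1.$$

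**Step 3: short intervals.** Take $t\ge D+\Lambda^{32}$ and consider $t-s\le\Lambda^{32}$. Except with probability $\Lambda^{-50}$, all frames that meet these intervals are good and the second bound in (14) holds for all these $s$.

Each interval consists of whole frames and at most two partial frames. The cushion terms then cancel, leaving
$$\Delta(s,t)-\Xi(s,t)\le\tfrac18N(q_i+2)+293\ell\le N(q_i+1).$$
On the exceptional event, the left side is at most $\Lambda^{32}$. That event contributes at most one to the expectation.

**Step 4: long intervals.** A longer interval contains the last $j\ge\Lambda^{24}-2$ whole frames before $t$, and at most $2\Lambda^8$ other slots. The frame totals of $\Delta$ are independent, lie in $[-\Lambda^8,\Lambda^8]$, and have mean at most $-\frac12$.

By Hoeffding's inequality, their sum exceeds $-j/4$ with probability at most $e^{-j/(32\Lambda^{16})}$. When it does not, $\Delta(s,t)\le0$. Long intervals therefore contribute at most
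$$\sum_{j\ge\Lambda^{24}-2}(j+2)\Lambda^8e^{-j/(32\Lambda^{16})}\le1.$$
By (13), $\mathbb EQ_i(t)\le N(q_i+1)+3$ for all large $t$. ∎

## Appendix F: Proofs of Theorem 3 and Corollary 2

Constants $c,C'>0$ may now depend on the fixed data of Section 5.1. We use $\delta=\frac12$, so $L=O(\ln(1/\varepsilon))$.

**Lower bound.** Consider a general scheduler with total backlog bound $\bar Q$. Theorem 1 gives a solution with $a=O(L)$ and $q_i=O(L(\bar Q+1))$.

For each row $y$ of $\Gamma$ and each $\|v\|\le1$, (P2) gives
$$y\big(\bar\mu+\mathbb E_\pi[B_\omega M_{T,\omega}]v\big)\le y\lambda^*.$$
Since $y\ge0$ and $\bar\mu\ge(1-\varepsilon)\lambda^*$, both $yb$ and $\|y\,\mathbb E_\pi[B_\omega M_{T,\omega}]\|$ are $O(\varepsilon)$. In particular, $w_i\le b_i=O(\varepsilon)$ whenever column $i$ of $\Gamma$ is nonzero. Scaling the plan down shows that $s_i^a(T)\le C'Ls_i^*(T)$ for these queues.

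Put $T^*=T^*(\kappa)$. The bound is trivial unless $T^*$ exceeds a large constant, so assume that it does. The set $\mathcal J=\{i:\kappa s_i^*(T^*)\ge\sqrt{T^*}\}$ is not spanning. Hence some unit vector $y$ in the row space of $\Gamma$ vanishes on $\mathcal J$. It also vanishes at the zero columns. Only finitely many sets $\mathcal J$ can occur, so $y$ is a combination of the rows with bounded coefficients.

Apply $y$ to the matrix in (P3), and use $\|yV\|\ge\sigma_0$. For powers of two $T\le T^*$,
$$\sigma_0\sqrt T\le C'\Big(\varepsilon T+L(\bar Q+1)+\frac L\kappa\sqrt{T^*}\Big).$$
Take $T$ to be a small constant fraction of $T^*$. Since $T^*\le\varepsilon^{-2}$, the first term on the right is at most a quarter of the left side. So is the third, once the constant in $\kappa$ is large. Thus $\bar Q+1\ge c\sqrt{T^*}/L$.

**Upper bound.** We construct a solution of the program. All sufficiently short $v\in\ker\Gamma$ satisfy $\lambda^*+v\in\mathcal C$. Choose a basis $v_j$ of $\ker\Gamma$ consisting of such vectors, and decisions $x^{\pm j}$ with mean service $\lambda^*\pm v_j$. Let $\bar x$ be their average. If the kernel is trivial, let $\bar x$ be any decisions with mean service $\lambda^*$. In both cases $b=\varepsilon\lambda^*$.

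Define linear maps on $\ker\Gamma$ by $\Psi_\omega v_j=(x_\omega^{+j}-x_\omega^{-j})/2$. They satisfy $\mathbb E_\pi[B_\omega\Psi_\omega]v=v$, and $\bar x_\omega+\Psi_\omega v\in P_\omega$ whenever $\|v\|\le c$.

For each queue, average the plans attaining $s_i^*(T)$ over all powers of two $T\le\varepsilon^{-2}$, and multiply by $\min\{1,\lambda_i^*\}$. The resulting plan has $w\le b$. For the parameter $a=1/(CL^3)$ of Theorem 2, it satisfies
$$s_i^a(T)\ge c\,s_i^*(T)/\ln^4(1/\varepsilon)$$
at all these scales.

Put $T^*=T^*(1/\kappa)$ and $q_i=C'\sqrt{T^*}$. At scales up to any fixed multiple of $T^*$, the choice $M=0$ works if $C'$ is large. It also works above a fixed multiple of $\varepsilon^{-2}$, because of the term $b_iT$.

At a remaining scale $T$, let $T'$ be the largest power of two not exceeding $\min\{T,\varepsilon^{-2}\}$. Then $T'>T^*$ and $T'\ge cT$. So the set $\mathcal J=\{i:s_i^*(T')\ge\kappa\sqrt{T'}\}$ is spanning. There is therefore a linear map $\Pi$ of bounded norm, with range supported on $\mathcal J$, such that $\Gamma\Pi=\Gamma$. Set
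$$M_{T,\omega}=\Psi_\omega(I-\Pi)V/\sqrt T.$$
Constraint (P2) holds because $T$ exceeds a large constant. The matrix in (P3) is $\sqrt T\,\Pi V$. Its rows vanish outside $\mathcal J$. On $\mathcal J$ they have norm $O(\sqrt T)$, which is at most $s_i^a(T)$ once the constant in $\kappa$ is large. Theorem 2 now gives an online scheduler with total backlog $O(L^3\sqrt{T^*})$. ∎

**Proof of Corollary 2.** With waste at most $\varepsilon$, chunks with an alarm provide a useful rate of $\Theta(\min\{\varepsilon^{\alpha_i},\varepsilon^{1-\beta_i}\})=\Theta(\varepsilon^{\rho_i})$. Other chunks provide only $O(\varepsilon)$. At $T=\varepsilon^{-2z}$, therefore,
$$s_i^*(T)/\sqrt T=\Theta\big(\varepsilon^{-\min\{z-\rho_i,\ d_i-\rho_i-z\}}\big).$$
If the set in the corollary is not spanning at $z$, then $T^*(\kappa)\ge\varepsilon^{-2z}/2$ for small $\varepsilon$. This gives the lower bound.

For $z\in(\gamma,1]$, we claim that $\{i:\rho_i<z<d_i-\rho_i\}$ is spanning. Suppose it is not. If $z$ is not a right endpoint $d_i-\rho_i$, move $z$ slightly to the left. If it is one, then by assumption $z<1$ and $z$ is not a left endpoint, so move it slightly to the right. In both cases we reach a point above $\gamma$ at which the set in the corollary is not spanning. This contradicts the definition of $\gamma$.

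By compactness, on any interval $[\gamma',1]$ with $\gamma'>\gamma$, some spanning set satisfies the strict inequalities at each point with a uniform margin. Hence $T^*(1/\kappa)\le\varepsilon^{-2\gamma'}$ for small $\varepsilon$, and Theorem 3 gives the upper bound. ∎
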